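# The min-Knapsack Problem with Finite-State Constraints: a Classification and its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compactness is one of many side constraints on a knapsack that a finite automaton can check while scanning the items. For a fixed automaton with integer costs, dynamic programming solves the resulting problem in quadratic time. We ask when near-linear time is enough.

Suppose first that the weight earned at each position may depend on the arc taken there. The answer is then governed by one parameter $\sigma$ of the automaton, computable in polynomial time. The whole cost–weight frontier takes $O(n\log n)$ time if $\sigma\le1$, and otherwise has the same time exponent as $(\max,+)$-convolution. A single instance takes $O(n\log^2 n)$ time if $\sigma\le2$, and otherwise is at least as hard as checking an upper bound on such a convolution.

When only the items carry weights, no classification of this kind exists, even with unit costs. Provided that convolution has exponent greater than 1, the frontier problems of regular languages have infinitely many different exponents, and it is undecidable whether the exponent is 1. The same holds for single instances, provided that the checking problem has exponent greater than 1.

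**Keywords:** knapsack problems; dynamic programming; finite automata; fine-grained complexity.

## 1 Introduction

In this paper, we study which sequential side constraints leave a knapsack problem solvable in near-linear time. Our starting point is the min-Knapsack Problem with Compactness Constraints (mKPC) of Santini and Malaguti (2024). It asks for a cheapest set of items of total weight at least $q$, in which consecutive selected items are at most $\Delta$ positions apart. They solve the unit-cost case with a dynamic programming table of quadratic size. Such a table is available for every constraint that a finite automaton can check, and we ask when it can be avoided.

An *automaton* $\mathcal A$ is a finite directed multigraph with state set $Q$, initial and final states, and arc costs $c(e)\in\{0,\dots,c_{\max}\}$. A walk is *accepted* if it leads from an initial to a final state. We assume that every state lies on an accepted walk. The automaton is fixed, and an instance supplies a threshold $q$ and a weight $w_j(e)$ for each position $j\in\{1,\dots,n\}$ and arc $e$. The **arc-weight model** is

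$$\min\Big\{\sum_{j=1}^n c(e_j)\ :\ \sum_{j=1}^n w_j(e_j)\ge q,\ \ e_1\cdots e_n\text{ is an accepted walk}\Big\}.\tag{1}$$

In the **item-weight model**, we instead fix a regular language $L\subseteq\{0,1\}^*$ and solve

$$\min\Big\{\sum_{j=1}^n x_j\ :\ \sum_{j=1}^n w_jx_j\ge q,\ \ x_1\cdots x_n\in L\Big\}.\tag{2}$$

Problem (2) is a special case of (1) for any automaton recognising $L$.

The *profile* $f(k)$ is the largest weight of a solution of cost exactly $k$, or $-\infty$ if there is none. The *frontier* is $\Phi(K)=\max_{k\le K}f(k)$. We consider two tasks:

- FRONTIER: compute all values of $\Phi$.
- KNAPSACK: compute the optimal cost for one threshold $q$. By binary search, this is equivalent to deciding whether $\Phi(K)\ge q$, up to a logarithmic factor.

We use a deterministic word RAM and integer weights of either sign. The *exponent* of a task is the infimum of the numbers $a\ge1$ such that, for each fixed polynomial bound on the weights, the task can be solved in $O(n^a)$ time.

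Write $(u\oplus v)(i)=\max_j\{u(j)+v(i-j)\}$. We compare our tasks with two reference problems:

- CONV: compute $u_1\oplus u_2$. Its exponent is denoted by $\mu$.
- TRIPLE: given $i$ and $z$, decide whether $(u_1\oplus u_2\oplus u_3)(i)\ge z$. Its exponent is denoted by $\tau$.

TRIPLE amounts to checking an entrywise upper bound on $u_1\oplus u_2$, and $1\le\tau\le\mu\le2$. A batch of calls of total length $n\log^{O(1)}n$ has exponent at most $\mu$ or $\tau$, respectively. Calls of length below $n^\varepsilon$ are handled by brute force, so that the weights remain polynomial in the length of all other calls.

### 1.1 Applications in statistics

In the applications of the mKPC, the weights are posterior probabilities and a solution is a credible set. KNAPSACK gives the size of the smallest admissible credible set at one level, and FRONTIER gives it at all levels.

Arc weights arise in hidden Markov models, where $w_j(e)$ is the log-likelihood contribution of taking transition $e$ at time $j$. The costs count events, such as visits to a state or changes of regime. The profile then gives the best likelihood for each count, as in the $k$-segment inference of Titsias, Holmes and Yau (2016).

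### 1.2 Related problems

Regular side constraints are a standard modelling device (Pesant 2004). Near-linear algorithms under a cardinality constraint are known for particular structures, including separated selections (Mądry, Mitrović and Schmidt 2018) and paths with fixed endpoints in Monge graphs (Aggarwal, Schieber and Tokuyama 1994; Chi and Lian 2026). For the mKPC, Villuendas, Besançon and Malick (2025) study semidefinite relaxations.

Knapsack, tree sparsity and maximum consecutive subsums are known to be tied to CONV (Backurs, Indyk and Schmidt 2017; Künnemann, Paturi and Schneider 2017; Cygan et al. 2019). Alman and Vassilevska Williams (2026) recently solved CONV in truly subquadratic time. We therefore do not assume that it is quadratic, and we track exponents exactly. No near-linear algorithm is known for either reference problem. By a reduction of Cygan et al. (2019), $\tau=1$ would imply $\mu\le3/2$.

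These works treat individual problems. The closest classification in spirit is that of Bringmann, Grønlund and Larsen (2017) for regular expression membership. Our parameter resembles the one by which Weber and Seidl (1991) measure the ambiguity of an automaton.

### 1.3 Problem complexity

A **switch** from state $a$ to state $b$ consists of three walks $\alpha,\beta,\gamma$ of the same positive length such that:

- $\alpha$ leads from $a$ to $a$, $\beta$ from $b$ to $b$, and $\gamma$ from $a$ to $b$;
- $\alpha$ and $\beta$ are never in the same state at the same time;
- $c(\alpha)\ne c(\beta)$.

The **index** $\sigma\in\{0,1,\dots,\infty\}$ of $\mathcal A$ is the supremum of the lengths of sequences of switches in which each switch starts at a state reachable from the end of the previous one. Repetitions are allowed.

**Theorem 1.** *The index is computable in time polynomial in the size of $\mathcal A$. For every fixed $\mathcal A$, the arc-weight model has the following complexity.*

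| Index | KNAPSACK | FRONTIER |
|---|---|---|
| $\sigma\le1$ | $O(n\log n)$ | $O(n\log n)$ |
| $\sigma=2$ | $O(n\log^2n)$ | exponent $\mu$ |
| $\sigma=3$ | exponent $\tau$ | exponent $\mu$ |
| $4\le\sigma\le\infty$ | exponent in $[\tau,\mu]$ | exponent $\mu$ |

The algorithms also apply to item weights. The lower bounds need not, because item weights cannot directly forbid an arc. The next theorem shows that no other criterion can close this gap.

**Theorem 2.** *In the item-weight model, consider FRONTIER under the assumption $\mu>1$, or KNAPSACK under the assumption $\tau>1$.*

*(a) Given an automaton for $L$, it is undecidable whether the task has exponent 1.*

*(b) As $L$ ranges over the regular languages, the exponent takes infinitely many values.*

Compactness lies on the boundary drawn by Theorem 1.

**Corollary 3.** *Fix $\Delta$ and consider the mKPC with non-negative item weights. With unit costs, KNAPSACK takes $O(n\log^2n)$ time, while FRONTIER has exponent $\mu$. If $\Delta\ge2$ and items may have either of two fixed distinct positive integer costs, KNAPSACK has exponent at least $\tau$.*

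Sections 2 and 3 prove Theorem 1 and Corollary 3. Section 4 proves Theorem 2.

## 2 Solution approaches

### 2.1 Computing the index

By a *component* we mean a strongly connected component. It is *cyclic* if it contains a cycle. Two cyclic components *contrast* if some cycle of the first and some cycle of the second have different mean costs.

The period of a cyclic component $C$ is the greatest common divisor of its cycle lengths. Two states of $C$ are *in step* if the lengths of the walks between them are multiples of the period. We use two standard facts: every sufficiently large multiple then occurs as such a length, and the states remain in step when each follows an arc of $C$.

The *pair graph* of $C$ has a vertex for each ordered pair of distinct states in step. Its arcs are the pairs $(e,e')$ of arcs of $C$ joining such vertices. The value of $(e,e')$ is $c(e)-c(e')$.

**Lemma 4.** *A cyclic component contains a switch iff its pair graph has a closed walk of non-zero value. If a component $C'\ne C$ is reachable from $C$, there is a switch from $C$ to $C'$ iff both are cyclic and they contrast.*

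*Proof.* Both conditions are necessary by the definition of a switch.

A closed walk of non-zero value in the pair graph provides $\alpha$ and $\beta$. Their base states are in step, so after repeating both sufficiently often we can find $\gamma$ of the same length.

For contrasting components, choose two cycles of different means and a walk from the first to the second. Extend this walk around the second cycle until its length is a multiple of both cycle lengths. It is the required $\gamma$, and repetitions of the cycles, based at its endpoints, give $\alpha$ and $\beta$. These never meet because they lie in different components. ∎

A switch inside a component can be repeated, and then $\sigma=\infty$. Exchanging the two coordinates of the pair graph negates all values, so a negative-cycle test detects this case. Otherwise, $\sigma$ is the largest number of contrasting steps on a path in the transitive closure of the acyclic graph of components. Contrast is tested by computing minimum and maximum cycle means (Karp 1978). Hence $\sigma$ is computable in polynomial time.

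### 2.2 An exchange argument

A sequence is *$M$-concave* if, on each residue class modulo $M$, its finite entries are consecutive and form a concave sequence. Reversal and restriction to an interval preserve this property.

The convolution of an arbitrary sequence with a concave one takes linear time by matrix searching (Aggarwal et al. 1987; see Axiotis and Tzamos 2019). Splitting both sequences by residues gives the same bound when one of them is $M$-concave, for constant $M$.

Let $B=\max\{1,|Q|^2c_{\max}\}$. Call a family of solutions *splittable* if, for any members $x,y$, there are integers $\delta_1,\dots,\delta_m\in[-B,B]$ with sum $c(y)-c(x)$ and the following property. For each $I\subseteq\{1,\dots,m\}$, there are members $x',y'$ with

$$c(x')=c(x)+\sum_{i\in I}\delta_i,\qquad c(y')=c(y)-\sum_{i\in I}\delta_i,\qquad w(x')+w(y')=w(x)+w(y).$$

Products of splittable families are splittable. So is a *slack*, which has any non-negative integer cost and weight zero.

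The bundling argument below is folklore for knapsacks with small items.

**Lemma 5.** *Let $\Lambda=\operatorname{lcm}(1,\dots,B)$ and $M=B\Lambda$. The profile $g$ of a splittable family is $M$-concave.*

*Proof.* Take optimal members of costs $k$ and $k'\ge k+2M$. The positive $\delta_i$ sum to at least $2M$. For each value in $\{1,\dots,B\}$, group the $\delta_i$ of that value into bundles of sum $\Lambda$. The leftovers sum to less than $B\Lambda=M$, so there are at least $B$ bundles. Taking $I$ to be the union of $B$ bundles gives

$$g(k+M)+g(k'-M)\ge g(k)+g(k').$$

Thus the finite entries of each residue class are consecutive, and the case $k'=k+2M$ gives concavity. ∎

Suppose now that $\sigma<\infty$. The *route* of an accepted walk consists of its first state $p_{\rm in}$, its last state $p_{\rm out}$, and the arcs it uses between components. There are constantly many routes, and we treat each separately. We may therefore assume that the components form a line, with one arc from each component to the next, and that all walks lead from $p_{\rm in}$ to $p_{\rm out}$.

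Cut this line immediately before every cyclic component that contrasts with the preceding cyclic component. Call the parts *phases* and number them $0,\dots,r$. Lemma 4 gives $r\le\sigma$.

**Lemma 6.** *The walks on a given interval of positions, between two given states of the same phase, form a splittable family.*

*Proof.* Suppose first that all cycles of the phase have the same mean $\rho$, taking $\rho=0$ if there are none. A walk of length $\ell$ decomposes into cycles and a simple path. Its cost minus $\rho\ell$ therefore lies in $[-|Q|\rho,\ |Q|(c_{\max}-\rho)]$. Any two walks differ in cost by at most $B$, and a single $\delta_1$ suffices.

Otherwise, the phase has exactly one cyclic component $C$. Two walks of the family coincide outside $C$, and their parts in $C$ have the same endpoints and occupy the same positions. Cut both walks whenever they are in the same state. Exchanging any set of corresponding pieces preserves feasibility and total weight.

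The interior pairs of states of a piece form a walk in the pair graph of $C$. Since $\sigma<\infty$, its closed subwalks have value zero and can be deleted. At most $|Q|^2$ pairs of arcs then remain in the piece, so its cost difference is at most $B$ in absolute value. ∎

### 2.3 Dynamic programming

Build a balanced binary tree of intervals of positions. For a node $J$, let the *inside table* $f^J_{pp'}$ be the profile of the walks from $p$ to $p'$ on $J$. If $J$ has children $J_1,J_2$, then

$$f^J_{pp''}=\max_{p'}\ f^{J_1}_{pp'}\oplus f^{J_2}_{p'p''}.\tag{3}$$

Recursion (3) is valid for every automaton and shows that both tasks have exponent at most $\mu$.

For a route, define the *order* of a table as the number of phase changes made by the walks it describes. Orders add in (3). In every term contributing to a table of order at most 1, one factor therefore has order 0, and is $M$-concave by Lemmas 5 and 6. All inside tables of order at most 1 can thus be computed in $O(|J|)$ time per node, and $O(n\log n)$ time overall. If $r\le1$, this gives the entire profile, which settles the case $\sigma\le1$.

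Let $r\in\{2,3\}$ and fix a budget $K$. For $0\le k\le c_{\max}|J|$, let the *outside table* entry $o^J_{pp'}(k)$ be the largest combined weight of two walks:

- one from $p_{\rm in}$ to $p$ on the positions before $J$;
- one from $p'$ to $p_{\rm out}$ on the positions after $J$.

Their combined cost must be at most $K-k$. The order of this table counts the phase changes of both walks.

An outside table of order 0 is $M$-concave. Indeed, it is the profile, evaluated at $K-k$, of the product of two families from Lemma 6 and a slack.

At the root, both walks are empty. Below it, we use

$$o^{J_1}_{pp'}(k)=\max_{p'',\,k'}\big\{f^{J_2}_{p'p''}(k')+o^J_{pp''}(k+k')\big\}\tag{4}$$

and the symmetric recursion for $J_2$. After reversing one sequence, each term of (4) is a convolution. Orders again add, so all outside tables of order at most 1 take $O(n\log n)$ time.

We claim that

$$\Phi(K)=\max\ \max_{k_1,k_2}\big\{f^{J_1}_{pp'}(k_1)+f^{J_2}_{p'p''}(k_2)+o^J_{pp''}(k_1+k_2)\big\},\tag{5}$$

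where the outer maximum ranges over internal nodes $J$ and states $p,p',p''$ in three consecutive phases. Every finite term is the weight of a walk of cost at most $K$. Conversely, given such a walk, descend from the root as long as some child contains at least two of its phase changes. A leaf contains at most one change. The descent therefore ends at an internal node with exactly one change in each child, which proves the claim.

The outside tables in (5) have order $r-2$. If $r=2$, they are $M$-concave, and each inner maximum takes $O(|J|)$ time, by one convolution and one scan. Binary search on $K$ then solves KNAPSACK in $O(n\log^2n)$ time. If $r=3$, comparing an inner maximum with $q$ is an instance of TRIPLE of length $O(|J|)$, so the exponent is at most $\tau$. This proves all upper bounds of Theorem 1.

## 3 Hardness results

### 3.1 Encoding sequences

An instance *encodes* sequences $u_1,\dots,u_r$, indexed by $\{0,\dots,m-1\}$, if

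$$f(k_0+di)=w_0+(u_1\oplus\dots\oplus u_r)(i)\qquad\forall i\in\{0,\dots,r(m-1)\}$$

for known $k_0$, $w_0$ and $d>0$.

Add to each weight $\lambda$ times the corresponding cost, where $\lambda$ exceeds the difference between any two solution weights. The new frontier equals $f(k)+\lambda k$ wherever $f(k)$ is finite. Encoding two sequences therefore reduces CONV to FRONTIER, and encoding three reduces TRIPLE to KNAPSACK. For items of positive cost, a large $\lambda$ also makes all weights positive.

The next lemma thus completes the proof of Theorem 1.

**Lemma 7.** *For each fixed $r\le\sigma$, any $r$ sequences of length $m$ can be encoded, in linear time, by an arc-weight instance with $O(m)$ positions.*

*Proof.* Take $r$ successive switches. Replacing $(\alpha,\beta,\gamma)$ by $(\alpha^h,\beta^h,\gamma\beta^{h-1})$, with a suitable $h$ for each switch, makes $|c(\alpha)-c(\beta)|$ the same number $d$ for all of them.

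Consider one switch. Let $t_1$ be the first time at which $\gamma$ meets $\beta$, and let $t_0$ be the last earlier time at which it meets $\alpha$. Redefine $\gamma$ to follow $\alpha$ until $t_0$ and $\beta$ after $t_1$. Call the part in between the *bridge*. Its interior meets neither $\alpha$ nor $\beta$.

Create $m$ consecutive segments of $|\alpha|$ positions. At the $j$-th position of each segment, allow only the $j$-th arcs of $\alpha,\beta,\gamma$. The allowed walks from $a$ to $b$ are exactly

$$\alpha^i\gamma\beta^{m-1-i},\qquad 0\le i<m.$$

Their costs form an arithmetic progression of difference $\pm d$. Each uses the first bridge arc in a different segment, and that arc differs from the simultaneous arcs of $\alpha$ and $\beta$. By weighting these arcs, we give the $m$ walks the entries of one sequence as weights, in order of increasing cost.

Join the $r$ gadgets to each other, and to an initial and a final state, by fixed non-empty walks. These exist, since we can pad with $\alpha$ or $\beta$. At their positions, allow only their own arcs. All remaining allowed arcs get weight zero. Forbidden arcs get weight $-\Omega$, where $\Omega$ exceeds twice the total absolute value of the other weights. Every allowed accepted walk is then heavier than every other accepted walk, so the instance encodes the sequences. ∎

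### 3.2 Compactness constraints

*Proof of Corollary 3.* We use an automaton that processes each item in $\Delta$ steps. Its main component records the step number and a clock in $\{0,\dots,\Delta-1\}$. In step $j<\Delta$, the clock may stay where it is, or move from $j-1$ to $j$. In step $\Delta$, it advances by one modulo $\Delta$. The item is selected, at cost 1, exactly when the clock wraps around to 0. The possible distances between consecutive selected items are then $1,\dots,\Delta$.

Add two zero-cost cycles of length $\Delta$ for the unselected items at either end. The first leads to clock value 0 by selecting an item, and the second is entered by skipping one.

Two walks in step in the main component have the same step number. The difference between their unwrapped clocks changes by at most one per step. If the walks never meet, this difference stays strictly between two consecutive multiples of $\Delta$. Along closed walks $\alpha,\beta$ it changes by $\Delta(c(\alpha)-c(\beta))$, which must therefore vanish. Thus no component contains a switch and $\sigma=2$. Theorem 1 gives the upper bounds.

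To encode two sequences with unit costs, number the items around a central item 0. Give item 0 a large positive weight, and give all non-multiples of $\Delta$ a large negative weight. For $1\le j<m$, give item $-j\Delta$ weight $u_1(j)-u_1(j-1)$ and item $j\Delta$ weight $u_2(j)-u_2(j-1)$. The heaviest compact sets are the intervals of multiples of $\Delta$ containing 0, and they encode $u_1,u_2$.

With two costs, represent a sequence $u$ by a stretch of items $0,\dots,m\Delta-1$. As $\Delta\ge2$, the smallest compact sets containing both ends are

$$\{0,\Delta,\dots,i\Delta\}\cup\{(i+1)\Delta-1,\ (i+2)\Delta-1,\dots,m\Delta-1\},\qquad0\le i<m.$$

For $1\le j<m$, give item $j\Delta$ the larger cost and weight $u(j)-u(j-1)$. Give the other items the smaller cost and weight zero. The $i$-th set has weight $u(i)-u(0)$, and its cost increases linearly with $i$.

Concatenate three stretches. Subtract a large $\Omega$ from every weight, and add $(n+1)\Omega$ to the weights of the six end items. The unions of the displayed sets are now heavier than all other compact sets, so the instance encodes three sequences. ∎

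## 4 Weights on the items only

We construct languages in which item weights can couple two neighbouring bits only if a certain word passes a test. The test will be stronger than anything a finite automaton can check on its own.

### 4.1 Instructions

Let $R$ be a regular language over $\Theta\times\{0,1\}$, for a finite alphabet $\Theta$. A *programmed instance* supplies item weights and an instruction string $\theta$. Its solutions are the binary words $x$ with $(\theta,x)\in R$, and items have unit cost. We show that model (2) can simulate such instances.

Pad $\Theta$ to size $2^h$. Write each instruction as $h$ bits, and each of these bits as a *quadruple* $0101$ or $1010$. A *frame* consists of $h$ groups of four bits followed by one data bit. Let $L$ contain the concatenations of frames that satisfy one of two conditions:

- the word is *malformed*, meaning that some group is neither $0101$ nor $1010$;
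- the word is not malformed and spells a member of $R$.

This language is regular and can be constructed from $R$.

**Lemma 8.** *(i) From an instance of $L$, we can compute in $O(n\log n)$ time a sequence $f_0$, numbers $k_0,w_0$, and a programmed instance with at most $n$ items, whose profile $f_1$ satisfies*

$$f(k)=\max\{f_0(k),\ f_1(k-k_0)+w_0\}.$$

*(ii) From a programmed instance, we can compute in linear time an instance of $L$ that reproduces all finite values of its profile and frontier, up to known shifts.*

*Proof.* (i) We may assume that $4h+1$ divides $n$, since otherwise there are no solutions. Let $f_0$ be the profile of the malformed words. They are recognised by an automaton with three parts: a cycle reading arbitrary frames, an acyclic part reading one malformed frame, and a second such cycle. Each cycle has $4h+1$ states and two parallel arcs per step. Distinct states of a cycle are never in step, so the index is at most 1, and Section 2.3 computes $f_0$.

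Define $\theta$ by choosing the heavier of $0101$ and $1010$ in every group. A word spelling other instructions uses, in some group, a pattern that is no heavier than the chosen one. Since

$$w(0110)+w(1001)=w(0101)+w(1010),$$

we can replace this pattern by $0110$ or $1001$ without losing weight or changing cost. The result is malformed. Hence only $\theta$ needs to be considered besides $f_0$.

(ii) Give weight $\Omega$ to the instruction positions where the code of $\theta$ has a 1, and $-\Omega$ to those where it has a 0. If $\Omega$ exceeds twice the total absolute data weight, the words spelling $\theta$ are heavier than all other words. ∎

### 4.2 Conditional links

Fix an alphabet $\Pi$. A *test* is a regular language $T$ over $\Pi\times\{-1,0,1\}$. For a word $v$ of length $\ell\ge1$, let $T(v)$ be the set of sign vectors $s$ with $(v,s)\in T$. The word *passes* if every $s\in T(v)$ has non-negative sum, and *fails* otherwise.

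Consider the following linear forms in the variables $y_0,y_1^+,y_1^-,\dots,y_\ell^+,y_\ell^-$, where $1\le j\le\ell$ and $s\in T(v)$:

$$-y_0,\qquad y_j^+-y_0,\qquad y_j^-+y_0,\qquad -y_0-\sum_{i:\,s_i=1}y_i^+-\sum_{i:\,s_i=-1}y_i^-.\tag{6}$$

Write each form as a binary word with one quadruple per variable. Coefficient $1$ is written $1001$, coefficient $-1$ is written $0110$, and coefficient $0$ is written either $0101$ or $1010$. Let $H(v)$ be the set of all words obtained in this way. Let $X$ and $Y$ be the words of the same length that repeat $0101$ and $1010$, respectively. All these words have the same cost.

Given item weights, let $w_H$ be the largest weight of a word in $H(v)$.

**Lemma 9.** *If $v$ fails, then $w_H\ge\min\{w(X),w(Y)\}$ for all weights. If $v$ passes, there are integer weights of absolute value at most $\ell+2$ with $w(X)=w(Y)=0$ and $w_H=-1$.*

*Proof.* Suppose that $s\in T(v)$ has negative sum. To its form, add $y_j^+-y_0$ for each $s_j=1$ and $y_j^-+y_0$ for each $s_j=-1$. The result is $(-1-\sum_js_j)\,y_0$. This coefficient is a non-negative integer, so copies of $-y_0$ cancel it. A non-empty multiset of forms therefore sums to zero.

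Choose a form uniformly from this multiset, and write each zero coefficient in either way with probability $1/2$. In every quadruple, $1001$ and $0110$ are equally likely, and so are $0101$ and $1010$. Each bit thus has mean $1/2$, and the expected weight is $(w(X)+w(Y))/2$. This proves the first claim.

If $v$ passes, set $y_0=\ell+1$, $y_j^+=y_0-1$ and $y_j^-=-y_0-1$. The first form in (6) is at most $-1$, and the next two equal $-1$. The last is at most

$$-y_0-y_0\sum_js_j+\ell\le-1.$$

Give the quadruple of a variable with value $y$ the weights $(y,0,-y,0)$. Then $X$ and $Y$ weigh zero, and each word of $H(v)$ weighs the value of its form. ∎

A *link* for $v$ between two bits $x,x'$ is a word that must belong to $H(v)$, except that it may also be $X$ if $x'=0$, and $Y$ if $x=1$. Let $G(x,x')$ be its largest possible weight. Then

$$\begin{aligned}G(0,0)&=\max\{w_H,w(X)\},&G(0,1)&=w_H,\\G(1,1)&=\max\{w_H,w(Y)\},&G(1,0)&=\max\{w_H,w(X),w(Y)\}.\end{aligned}$$

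It follows that $G(x,x')$ is an affine function minus $P(1-x)x'$, where

$$P=G(0,0)+G(1,1)-G(0,1)-G(1,0)=\max\big\{0,\ \min\{w(X),w(Y)\}-w_H\big\}.$$

If $v$ fails, then $P=0$. If $v$ passes, scaling the weights of Lemma 9 gives $G(x,x')=-P(1-x)x'$ for any desired integer $P\ge0$.

Define a *chain* to be an instance with unconstrained unit-cost bits $x_0,\dots,x_m$ and weight

$$\sum_{i=0}^m w_ix_i-\sum_{i=1}^mP_i(1-x_{i-1})x_i,\qquad P_i\ge0.$$

Designate some letters of $\Pi$ as *markers*. A *block* is a marker followed by non-markers. A chain *fits* blocks $\pi_0,\dots,\pi_m$ if $P_i=0$ whenever $\pi_{i-1}\pi_i$ fails.

**Proposition 10.** *From a test $T$, one can construct a regular language $L_T$ such that, for both tasks:*

*(i) an instance of $L_T$ with $n$ items reduces in $O(n\log n)$ time to at most one chain, fitting blocks of total length at most $n$;*

*(ii) a chain fitting given blocks of total length $N$ reduces in $O(N)$ time to an instance of $L_T$ with $O(N)$ items.*

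*Proof.* We define a programmed problem with one bit $x_i$ per block. Link $i$ joins $x_{i-1}$ to $x_i$ and is a link for the word $\pi_{i-1}\pi_i$. The items of block $i$ are, in order:

1. the bit $x_i$;
2. the quadruple of the variable $y_0$ of link $i+1$;
3. for each letter of $\pi_i$, the quadruples of its two variables in link $i$ and its two variables in link $i+1$.

The quadruples of the non-existent links $0$ and $m+1$ are fixed to $0101$. The instruction of an item records its role and the letter it belongs to. Instruction strings of any other shape admit no solutions.

These conditions are regular. At most two links are open at any point. For each, an automaton remembers its end bits, guesses whether it is $X$, $Y$ or one of the four kinds of form in (6), and verifies the guess while reading. For the last kind, it runs an automaton for $T$. Let $L_T$ be the language given by Section 4.1.

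For a programmed instance, each $w_H$ is a longest-path value in the layered graph of a fixed automaton. All functions $G$ therefore take linear time in total. Links use disjoint items and have constant cost, so optimising them leaves a chain that fits the blocks. Conversely, Lemma 9 realises every such chain, using zero weights on links with $P_i=0$. Lemma 8 now gives both reductions. ∎

A chain can encode any sequence $u$. Give successive bits the weights $u(i)-u(i-1)$, and make the penalties between them large enough to force all ones before all zeros. Groups of this kind, separated by zero penalties, encode several sequences. A chain is also an arc-weight instance whose state is the last bit read. Hence, on chains, FRONTIER has exponent $\mu$ and KNAPSACK has exponent at least $\tau$.

### 4.3 Undecidability

We use the undecidability of halting for two-counter machines started with zero counters (Minsky 1967). Checking their computations by sums of signs is an idea from the theory of weighted automata; see Almagor, Boker and Kupferman (2022), who use it to reprove a theorem of Krob (1994).

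*Proof of Theorem 2(a).* Given a machine, let $\Pi$ consist of one marker and the machine's transitions. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero. The sign vectors of the test vanish outside the first block of the word, and are the following.

- If the transitions of that block do not form a path from the starting state to the halting state, include the vector with a single $-1$, on the marker.
- For each counter and each prefix of the block, include the vector with $1$ on that counter's increments and $-1$ on its decrements within the prefix.
- If the prefix ends with a zero check of that counter, also include the negative of this vector.

A word $\pi\pi'$ passes exactly when $\pi$ describes a halting computation.

If the machine does not halt, every chain in Proposition 10(i) has only zero penalties. Sorting its weights gives its profile, so both tasks for $L_T$ take $O(n\log n)$ time.

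If the machine halts, let $\pi$ describe its computation. This block has constant length, and every chain fits $\pi,\dots,\pi$. By Proposition 10(ii), FRONTIER has exponent $\mu$ and KNAPSACK has exponent at least $\tau$. Deciding whether the exponent is 1 would therefore decide halting. ∎

### 4.4 Infinitely many exponents

We now make long sequences of coupled bits require padding, in the spirit of Ladner (1975). Short sequences are handled by a standard proximity argument (cf. Eisenbrand and Weismantel 2020).

A *run* of a chain is a maximal interval of bits joined by positive penalties.

**Lemma 11.** *If a chain has at most $n$ bits and each run has at most $S$ bits, its profile can be computed in $O(nS^2\log n)$ time.*

*Proof.* Ordinary dynamic programming gives the profiles of all runs in $O(nS)$ time. We merge them along a balanced tree.

Consider one merge, and let $x$ be any optimal solution of cost $k$ on the runs involved. Choose an optimal $y$ of cost $k+1$ whose cost differs from that of $x$ on as few runs as possible. The non-zero differences lie in $[-S,S]$ and sum to 1. No non-empty subset of them sums to zero. Otherwise, exchanging those runs would preserve both costs and the total weight, and give an optimal $y$ with fewer differences.

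Order the differences by taking a positive one whenever the partial sum is at most zero, and a negative one otherwise. This is always possible because their total is 1. The partial sums are distinct and lie in $[1-S,S]$, so there are fewer than $2S$ differences.

Thus, given an optimal division of cost $k$ between the two sides of the merge, an optimal division of $k+1$ lies within distance $2S^2$. Scanning $k$ upwards takes $O(S^2)$ time per entry. ∎

*Proof of Theorem 2(b).* Let $\kappa>1$ be the exponent of the chosen task on chains. Fix $t\ge1$, and use letters $1,\dots,t$ and markers $\#_1,\dots,\#_t$. Let $\nu_i(\pi)$ be the number of occurrences of letter $i$ in $\pi$. When $\pi'$ begins with $\#_j$, we let $\pi\pi'$ pass iff

$$\nu_i(\pi')\ge\nu_i(\pi)\quad\forall i<j,\qquad\text{and}\qquad\nu_j(\pi')\ge\nu_j(\pi)+1.$$

This is a test: for each $i\le j$, put $-1$ on the letters $i$ of $\pi$ and $1$ on those of $\pi'$, with an additional $-1$ on the marker of $\pi'$ when $i=j$. Passing implies that the count vector $\nu$ increases lexicographically, and every such increase passes with a suitable marker.

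Let $\kappa_t$ be the exponent of the task for the resulting language. We prove that

$$\frac{t}{t+1}\,\kappa\le\kappa_t<\kappa.\tag{7}$$

These inequalities force $\kappa_t$ to take infinitely many values.

**Lower bound.** Choose $m+1$ lexicographically increasing vectors with entries $O(m^{1/t})$. They give blocks of total length $O(m^{1+1/t})$, and every chain on $m+1$ bits fits these blocks. Proposition 10(ii) yields $\kappa\le(1+1/t)\kappa_t$.

**Upper bound.** Apply Proposition 10(i). The blocks of a run of $s$ bits have distinct count vectors. At most $\ell^t$ vectors have sum below $\ell$, so these blocks have total length $\Omega(s^{1+1/t})$.

Put $\varepsilon=(\kappa-1)/3$, and call a run *long* if it has more than $n^\varepsilon$ bits. The long runs contain at most $N$ bits in total, for some $N=\Theta(n^{1-\varepsilon/t})$. Lemma 11 gives the joint profile of the other runs in $O(n^{1+2\varepsilon}\log n)$ time, and $1+2\varepsilon<\kappa$.

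For FRONTIER, we have $\kappa=\mu$. Compute the joint profile of the long runs by (3), and combine the two profiles using $O(n/N)$ convolutions of length $O(N)$. The exponent of this step is at most

$$1+(1-\varepsilon/t)(\mu-1)<\mu.$$

For KNAPSACK, let $\Psi$ be the frontier of the short runs. Given a budget $K$, put $K_0=\max\{0,K-N\}$. Whatever the long runs spend within the budget, the remainder lies between $K_0$ and $K_0+N$. We may therefore replace all short runs by one group of $N$ bits encoding $i\mapsto\Psi(K_0+i)$, and use budget $K-K_0$. The new chain has at most $2N$ bits, so this step has exponent at most $\max\{1,(1-\varepsilon/t)\kappa\}<\kappa$. This proves (7). ∎

## 5 Conclusions

In this paper, we classified knapsack problems with finite-state constraints and arc weights by counting successive switches. One switch still allows the whole frontier to be computed in near-linear time, and two still allow a single instance to be solved in near-linear time. Unit-cost compactness has a formulation with exactly two. With item weights only, the corresponding question is undecidable and admits infinitely many exponents, unless the reference problems have exponent 1.

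Two questions remain open. For $\sigma\ge4$, we locate the exponent of KNAPSACK only between $\tau$ and $\mu$. Also, our constants can be exponential in the size of the automaton, and we do not know whether this dependence can be made polynomial.
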